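# TREE DEPTH BEYOND MASKING: EXACT PARALLEL SAMPLING OF ISING MODELS UNDER ARBITRARY ENCODINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exact parallel unmasking of a ferromagnetic Ising model takes as many rounds as the tree depth of its graph, provided that each token is a spin. Other tokens can do better: a zero-field tree is sampled in one round from its edge parities. We ask how much any encoding can save, allowing nonlinear tokenizers, latent tokens, and arbitrary forward noising processes. The answer depends on how many targets share the encoding. With binary tokens, three rounds suffice for any single target. For $m$ generic ferromagnets on an $n$-vertex graph $G$, or $m$ generic temperatures of one generic ferromagnet, the optimum is $\min\{\mathrm{td}(G),\log_2 m\}$ up to an additive $\log_2 n+O(1)$. Once $m>n2^{\mathrm{td}(G)}$, it is exactly $\mathrm{td}(G)$, so plain masking is optimal among all encodings. At zero field the corresponding invariant is the contraction\*-depth of the cycle matroid. We prove that this parameter is within a constant factor of the largest tree depth of a biconnected component, improving a logarithmic lower bound from matroid theory.

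## 1 INTRODUCTION

A factorized sampler draws several tokens independently after each model call. It is exact when those tokens are conditionally independent given the earlier ones. For ferromagnetic Ising models with one token per spin, Anonymous (2027) proved that the fewest exact rounds is the tree depth $\mathrm{td}(G)$ of the interaction graph.

Conditional independence, however, depends on the choice of tokens. A zero-field path on $n$ spins needs $\lceil\log_2(n+1)\rceil$ rounds. Its first spin and its edge products $x_vx_{v+1}$ determine the configuration and are independent, so these tokens need one round. A model designer has many further options, including nonlinear tokenizers, auxiliary tokens, and learned noise.

The question is whether tree depth measures the Ising model or only its usual coordinates. We minimize the exact round count over all lossless encodings, deterministic or random, with any finite number of tokens. The denoiser supplies the true one-token conditionals of the current target. The encoding and the planner are shared by a collection of targets, as they are in a conditional generative model.

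We prove three results.

1. **Optimality over all encodings.** A binary scheme that is exact for all ferromagnets on $G$ needs $\mathrm{td}(G)$ rounds. We find the exact optimum for every vocabulary size $2^k$ and for arbitrary parity interactions. A deterministic linear encoding always attains it.
2. **The cost of sharing.** Any $m$ targets can be served in $\log_2m+O(1)$ rounds. For generic targets this is optimal up to an additive $\log_2n+O(1)$, until the count reaches tree depth.
3. **The zero-field case.** Without fields, an encoding can treat the biconnected components in parallel. Any further saving is at most a constant factor.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 states the results, Section 5 gives examples, and the appendices contain the complete proofs.

## 2 RELATED WORK

**Rounds for a given tokenization.** Lavenant & Zanella (2025) and Chen et al. (2026) optimize unmasking schedules through information profiles. Bansal et al. (2026) construct exact bisection samplers for random walks. Wen et al. (2026) prove matching bounds for deterministic adaptive rules on several families. The closest work is the tree-depth theorem of Anonymous (2027). All of these results keep the tokens fixed.

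**Other forward processes.** Discrete diffusion admits many corruption kernels (Austin et al., 2021). Chen & Wang (2026) separate masked diffusion from uniform and Gaussian diffusion under approximate score oracles. Bartosh et al. (2026) learn a forward process so that a short factorized reverse process can match it. Our bounds describe when such a match can be exact for several targets at once.

**Matroid depth.** Kardoš et al. (2017) introduced the parameter now called contraction\*-depth. Chan et al. (2022) showed that it is the least dual tree depth of a matrix under row operations; see also Briański et al. (2022). The optimization over *linear* encodings is essentially theirs. For a 2-connected graph, Kardoš et al. (2017, Propositions 3.6 and 3.7) bound this parameter above by tree depth and below by about half its logarithm. Theorem 3 gives a linear lower bound.

**Borrowed methods.** Counting monomials is a standard method for monotone arithmetic lower bounds (Jerrum & Snir, 1982). Komarath et al. (2022) use it to relate formula size for homomorphism polynomials to tree depth. Lemma 7 is the generic-experiments argument of Sontag (2002). Our shared encoder is a finite version of simultaneous splitting of measures (Dvoretzky et al., 1951), and for one target it resembles the alias method (Walker, 1977).

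**What remains to be determined.** The proof for spin tokens rests on positive correlations within residual components. After an arbitrary token is revealed, the posterior need not be ferromagnetic or Markov on $G$. Tokens can also be tuned to be independent for particular parameters. A lower bound over all encodings must handle both effects.

## 3 ENCODED SAMPLING AND PARITY CODES

Throughout, $G=(V,E)$ has $n\ge1$ vertices and the vocabulary has size $q=2^k$, with $k\ge1$.

### 3.1 Encoders and exact schemes

Let $X\sim\mu$ have full support on a finite set. An *encoder* is a Markov kernel $\kappa$ from that set to $[q]^N$, for any finite $N$. We require it to be lossless: each string $y$ has $\kappa(x,y)>0$ for at most one $x$. The token string is $Y\sim\mu\kappa$.

A *history* $\eta=(S,y_S)$ records the revealed tokens. A *planner* maps each incomplete history to a nonempty block of unrevealed positions. The sampler draws these tokens independently from their conditionals under $\mu\kappa$. A *scheme* is an encoder together with a planner.

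A history is *visited* if the planner reaches it on some string of positive probability under $\mu\kappa$. This does not depend on the full-support target. The round count is the maximum number of rounds over such strings.

The scheme is *exact for $\mu$* if it outputs $\mu\kappa$. Equivalently, the tokens of the next block are conditionally independent at every visited history (Wen et al., 2026, Proposition 5). Otherwise the token law has positive forward KL error.

Tokenizers are the deterministic encoders. For a $T$-step discrete diffusion, let $Y$ list the tokens of all time slices, and reveal one slice per round. The forward process may be non-Markovian and may couple all coordinates. If a factorized reverse process reproduces its path law, the scheme is exact. When the noisiest slice is independent of $X$, conditioning on it leaves $T$ rounds.

### 3.2 Ising models as codes

The Ising law is
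$$\mu_\theta(x)\propto\exp\Big(\sum_{v\in V}h_vx_v+\sum_{uv\in E}J_{uv}x_ux_v\Big),\qquad x\in\{-1,1\}^V,$$
where $\theta=(h,J)$. It is ferromagnetic when all $J_{uv}>0$. Put $\xi_v=(1-x_v)/2$. The vectors
$$c=\big((\xi_v)_{v\in V},\ (\xi_u+\xi_v\bmod 2)_{uv\in E}\big)$$
form a linear code $C_G\subseteq\mathbb F_2^{V\sqcup E}$.

More generally, any linear code $C\subseteq\mathbb F_2^I$ carries the family
$$\mu_\theta(c)\propto z^c:=\prod_{a\in I}z_a^{c_a},\qquad c\in C,\quad z_a=e^{-2\theta_a}. \tag{1}$$
This covers arbitrary parity interactions. We assume $1\le\dim C\le n$.

A parameter set $\Theta$ is *admissible* if it is a nonempty, relatively open subset of a linear subspace $L\subseteq\mathbb R^I$ to which no nonzero integer vector is orthogonal. Null sets refer to Lebesgue measure on $L$. The two main examples are:

- all ferromagnets on $G$;
- a temperature ray $\{\beta\theta^0:\beta>0\}$, where the entries of $\theta^0$ are linearly independent over $\mathbb Q$.

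### 3.3 Exactness as a polynomial condition

To a history $\eta=(S,y_S)$ attach the multilinear polynomial
$$Z_\eta(z)=\sum_{c\in C}\Pr(Y_S=y_S\mid c)\,z^c .$$
Its probability is $Z_\eta(z)/Z_\emptyset(z)$. If the next block is $B$, let $P_y$ be the polynomial of the extension by $y\in[q]^B$. The *minors* at $\eta$ are
$$P_yP_{y'}-P_{\hat y}P_{\hat y'}, \tag{2}$$
where $\hat y,\hat y'$ arise by exchanging one coordinate between $y$ and $y'$. Call a scheme *universal* if it is exact for every $\theta\in\mathbb R^I$.

**Proposition 1** (Polynomial criterion). *A scheme is exact for $\mu_\theta$ if and only if all minors at visited histories vanish at $z(\theta)$. It is universal if and only if they are zero polynomials. A non-universal scheme is exact only on a null subset of any admissible set, and at only finitely many points of an admissible ray.*

*Proof.* The minors vanish exactly when each token is independent of the rest of its block, which is mutual independence. On $L$, distinct monomials become exponentials of distinct linear forms. A nonzero polynomial therefore gives a nonzero analytic function, whose zero set is null. On a line it gives a real exponential sum, which has finitely many zeros. ∎

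## 4 TREE DEPTH AND THE COST OF A SHARED ENCODING

### 4.1 The optimal universal scheme

The *support* of a code is the set of coordinates on which it is not identically zero.

**Definition 1** (Depth). *Only the zero code has $d_k=0$. For $r\ge1$, a code has $d_k\le r$ if it is a direct sum of codes with disjoint supports, each having a subcode of codimension at most $k$ with $d_k\le r-1$.*

*Only the graph with no vertices has $\mathrm{td}_k=0$. For $r\ge1$, a graph has $\mathrm{td}_k\le r$ if it is a disjoint union of graphs, each having at most $k$ vertices whose deletion leaves $\mathrm{td}_k\le r-1$.*

Thus $\mathrm{td}_1=\mathrm{td}$, and masking achieves $\mathrm{td}_k(G)$ rounds by packing up to $k$ spins into each token. The parameter $d_1(C)$ is the contraction\*-depth of the column matroid of a generator matrix of $C$.

**Theorem 1** (Exact optimum over all encodings). *The minimum round count of a universal scheme for $C$ is $d_k(C)$. A deterministic linear encoder with a fixed schedule attains it. Moreover, $d_k(C_G)=\mathrm{td}_k(G)$. In particular, for binary tokens,*
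$$\boxed{\min\{\text{rounds of a scheme exact for all ferromagnets on }G\}=\mathrm{td}(G).}$$

**Proof sketch.** In a universal scheme, each irreducible factor of $Z_\eta$ is affected by at most one token of the next block. An $r$-round scheme therefore builds $Z_\emptyset$ from $r$ layers of $q$-term sums and variable-disjoint products. From each sum we keep the term with the most monomials, and recover the lost factor of $q$ by adding $k$ dimensions to a linear code. This produces a subcode of depth at most $r$ that is as large as $C$. Appendix A gives the proof.

The bound also holds for a single target when the encoder's probabilities are restricted.

**Corollary 1** (One generic target). *For almost every ferromagnet on $G$, every exact scheme with algebraic encoder probabilities needs $\mathrm{td}_k(G)$ rounds. This includes all deterministic tokenizers, even those chosen with knowledge of the target. The conclusion holds, for example, when the fields and couplings are square roots of distinct primes.*

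*Proof.* The minors have algebraic coefficients. If the $z_a$ are algebraically independent, exactness therefore implies universality. This independence holds for almost every $\theta$. It holds in the example by the Lindemann–Weierstrass theorem: exponentials of $\mathbb Q$-linearly independent algebraic numbers are algebraically independent (Baker, 1975). ∎

For weak interactions and fields, the cost is also paid on average. Entropy $H$ is in bits.

**Proposition 2** (Mean round count). *The number $T$ of rounds used by a universal scheme for $C_G$ satisfies*
$$k\,\mathbb E_\theta T\ge\mathrm{td}(G)-\big(n-H(\mu_\theta)\big).$$

### 4.2 Encodings shared by finitely many targets

An encoder with real probabilities can be tuned to given targets. Let $R(\theta_1,\dots,\theta_m)$ be the minimum round count of one scheme that is exact for each $\mu_{\theta_j}$. The scheme may depend on the entire tuple.

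**Theorem 2** (Targets versus rounds). *Let $\Theta$ be admissible and put $d=d_k(C)$. For almost every tuple in $\Theta^m$,*
$$\boxed{\min\Big\{d,\ 1+\log_q\frac{m}{4n}\Big\}\ \le\ R(\theta_1,\dots,\theta_m)\ \le\ \min\big\{d,\ 1+\lceil\log_q(2m+2)\rceil\big\}.}$$
*The upper bound holds for every tuple.*

The bounds differ by less than $1+\log_q(16n)$, which is at most a constant when $q\ge n$. For binary tokens, one target needs at most three rounds, while $m>n2^{\mathrm{td}(G)}$ generic ferromagnets need exactly $\mathrm{td}(G)$. Taking $\Theta$ to be a ray gives the same conclusion for $m$ temperatures of a known Hamiltonian.

**Proof sketch.** One can construct a bit that is fair under all $m$ targets and nearly halves the set of possible configurations. Iterating gives $n$ independent bits, drawn in one round, after which at most $2m+2$ configurations remain.

For the lower bound, the encoder has unboundedly many parameters, so we work upward from the last round. If all later minors are zero polynomials, each current minor belongs to a family with at most $4nq^{r-1}$ parameters. Vanishing at more generic points than this forces it to be zero too. Appendix B gives the details.

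### 4.3 Zero field

Suppose $h=0$ and $E\ne\emptyset$. The edge parities follow (1) on the cut space $\mathrm{Cut}(G)\subseteq\mathbb F_2^E$. They determine the spins up to one independent fair sign per connected component. These signs can be added to the first round of a scheme for the cuts. Conversely, averaging a spin encoder over the signs gives a cut encoder with the same token law.

Theorems 1 and 2 therefore apply with $d=d_k(\mathrm{Cut}(G))$. Let $b(G)$ be the largest tree depth of a biconnected component, counting a bridge as such a component.

**Theorem 3** (Zero-field optimum). *For every graph with an edge,*
$$\boxed{\frac{b(G)-1}{18}\ \le\ d_1(\mathrm{Cut}(G))\ \le\ b(G)-1.}$$
*In particular, the cycle matroid of a 2-connected graph has contraction\*-depth $\Theta(\mathrm{td}(G))$.*

**Proof sketch.** The upper bound is due to Kardoš et al. (2017). For the lower bound, a direct-sum decomposition of a subcode colors the edges. If the coloring loses $\lambda$ dimensions, then $O(\lambda)$ elimination levels reduce a biconnected graph to monochromatic parts and chains with at most $\lambda+1$ colors. A Kraft-type inequality bounds the tree depth of each chain. Appendix C gives the proof.

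## 5 EXAMPLES

| Graph | Spin masking | Best universal scheme, with fields | Best universal scheme, zero field |
|---|---|---|---|
| Path | $\lceil\log_2(n+1)\rceil$ | $\lceil\log_2(n+1)\rceil$ | $1$ |
| Cycle | $1+\lceil\log_2n\rceil$ | $1+\lceil\log_2n\rceil$ | $\lceil\log_2n\rceil$ |
| Square grid | $\Theta(\sqrt n)$ | $\Theta(\sqrt n)$ | $\Theta(\sqrt n)$ |
| Complete graph | $n$ | $n$ | $n-1$ |

Table 1: **Exact round counts with binary tokens,** for $n\ge3$.

The entries follow from Theorems 1 and 3 and standard tree depths (Nešetřil & Ossona de Mendez, 2012), except for two zero-field lower bounds. A circuit of length $n$ forces contraction\*-depth at least $\log_2n$ (Kardoš et al., 2017, Proposition 3.4). In a complete graph any two nonzero cuts intersect, so no subcode splits and depth equals dimension.

## 6 CONCLUSION

An encoding tailored to a few Ising targets can avoid tree depth. As more generic targets share it, the optimal round count grows logarithmically until it reaches tree depth, at which point masking is optimal. At zero field, tree depth remains the correct order for 2-connected graphs.

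These results concern exactness of the full token law. They give no uniform lower bound on the size of the KL error. They also do not cover samplers whose latent errors cancel after decoding. The encoder in Theorem 2 uses tables of exponential size, and the additive $\log_qn$ gap in that theorem remains open.

## REFERENCES

Anonymous. Tree depth for masked diffusion: Exact unmasking in ferromagnetic Ising models. Submission to ICLR, 2027.

J. Austin, D. Johnson, J. Ho, D. Tarlow, and R. van den Berg. Structured denoising diffusion models in discrete state-spaces. *NeurIPS*, 2021.

A. Baker. *Transcendental Number Theory*. Cambridge University Press, 1975.

V. Bansal, C. Cho, S. Kumar, S. Sanghavi, and P. Sarkar. Walk fast but be careful: Understanding parallel sampling in masked diffusion. arXiv:2606.22976, 2026.

G. Bartosh, T. Pandeva, S. Karmalkar, and J. Zazo. Forward-learned discrete diffusion: Learning how to noise to denoise faster. *ICLR*, 2026.

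M. Briański, M. Koutecký, D. Král', K. Pekárková, and F. Schröder. Characterization of matrices with bounded Graver bases and depth parameters and applications to integer programming. *ICALP*, 2022.

T. Chan, J. Cooper, M. Koutecký, D. Král', and K. Pekárková. Matrices of optimal tree-depth and a row-invariant parameterized algorithm for integer programming. *SIAM Journal on Computing*, 51, 2022.

S. Chen, K. Cong, and J. Li. Optimal inference schedules for masked diffusion models. *COLT*, 2026.

S. Chen and L. Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539, 2026.

A. Dvoretzky, A. Wald, and J. Wolfowitz. Relations among certain ranges of vector measures. *Pacific Journal of Mathematics*, 1, 1951.

E. Gilbert and E. Moore. Variable-length binary encodings. *Bell System Technical Journal*, 38, 1959.

M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *Journal of the ACM*, 29, 1982.

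F. Kardoš, D. Král', A. Liebenau, and L. Mach. First order convergence of matroids. *European Journal of Combinatorics*, 59, 2017. arXiv:1501.06518.

B. Komarath, A. Pandey, and C. S. Rahul. Monotone arithmetic complexity of graph homomorphism polynomials. *ICALP*, 2022.

H. Lavenant and G. Zanella. Error bounds and optimal schedules for masked diffusions with factorized approximations. arXiv:2510.25544, 2025.

J. Nešetřil and P. Ossona de Mendez. *Sparsity*. Springer, 2012.

E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 12, 2002.

A. Walker. An efficient method for generating discrete random variables with general distributions. *ACM Transactions on Mathematical Software*, 3, 1977.

C. Wen, W. Liang, J. Lu, and Z. Lin. Serial depth of adaptive parallel sampling: Lower bounds and schedules for masked diffusion models. arXiv:2608.25505, 2026.

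## A PROOFS FOR UNIVERSAL SCHEMES

Definition 1 implies that the property $d_k\le r$ is preserved by direct sums with disjoint supports. For a multilinear polynomial $P$, let $\operatorname{supp}P\subseteq\mathbb F_2^I$ be its set of exponent vectors.

### A.1 The polynomials produced by a scheme

**Lemma 1** (One token per factor). *Suppose all minors at a visited history are zero polynomials. Then*
$$P_y=F_0\prod_{i\in B}F_{i,y_i}\qquad\text{for all }y\in[q]^B,$$
*where all factors are multilinear with nonnegative coefficients, $F_0$ uses variables in $I_0$, each $F_{i,a}$ uses variables in $I_i$, and the sets $I_0,(I_i)_{i\in B}$ partition $I$.*

*Proof.* Put $P=\sum_yP_y\ne0$ and $P_{i,a}=\sum_{y:y_i=a}P_y$. Independence at every positive $z$ gives the identity
$$\frac{P_y}{P}=\prod_{i\in B}\frac{P_{i,y_i}}{P}. \tag{3}$$
Summing out the other tokens shows that $P$ divides $P_{i,a}P_{j,a'}$ whenever $i\ne j$.

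Degrees in each variable add under multiplication, so the irreducible factors of $P$ over $\mathbb R$ use disjoint variables. In a variable-disjoint product, each coefficient is a product of coefficients. We may therefore take every factor to have nonnegative coefficients.

Say that token $i$ *affects* an irreducible factor if that factor fails to divide some $P_{i,a}$. Irreducible polynomials are prime, so at most one token affects each factor. Let $F_i$ be the product of the factors affected by $i$, and write $P=F_0\prod_iF_i$. Let $I_i$ be the variables of $F_i$, and put all others in $I_0$.

Now $P_{i,a}=(P/F_i)F_{i,a}$ for a polynomial $F_{i,a}$. Since $\operatorname{supp}P_{i,a}\subseteq\operatorname{supp}P$, the degree of $F_{i,a}$ in each variable is at most that of $F_i$. Hence $F_{i,a}$ is multilinear in the variables $I_i$, and its coefficients are nonnegative. Substituting into (3) finishes the proof. ∎

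Let $\mathcal P_0$ consist of the positive multiples of multilinear monomials. Let $\mathcal P_r$ consist of the variable-disjoint products of factors, each a sum of between one and $q$ members of $\mathcal P_{r-1}$. By induction, these classes increase with $r$ and are closed under positive scaling and under setting variables to $1$.

**Lemma 2** (Normal form). *Suppose at most $r$ rounds remain at a visited history $\eta$, and all minors at $\eta$ and its visited descendants are zero polynomials. Then $Z_\eta\in\mathcal P_r$.*

*Proof.* If $\eta$ is terminal, losslessness gives $Z_\eta\in\mathcal P_0$. Otherwise every nonzero $P_y$ lies in $\mathcal P_{r-1}$ by induction. In Lemma 1, each nonzero $F_{i,a}$, and also $F_0$, is obtained from some nonzero $P_y$ by setting the other variables to $1$ and rescaling. These factors thus lie in $\mathcal P_{r-1}$, and
$$Z_\eta=F_0\prod_{i\in B}\sum_{a\in[q]}F_{i,a}\in\mathcal P_r.\qquad∎$$

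### A.2 From polynomials to linear encoders

**Lemma 3** (Linearization). *If $P\in\mathcal P_r$ and $\operatorname{supp}P$ lies in a coset of a code $D$, then $D$ has a subcode $D'$ with $d_k(D')\le r$ and $|D'|\ge|\operatorname{supp}P|$.*

*Proof.* For $r=0$ take $D'=\{0\}$. Otherwise write $P=\prod_iF_i$ as in the definition of $\mathcal P_r$. Let $D_i$ be spanned by the differences of elements of $\operatorname{supp}F_i$. The set $\operatorname{supp}P$ is the Cartesian product of these supports. Hence the $D_i$ are subcodes of $D$ with disjoint supports, and $|D_i|\ge|\operatorname{supp}F_i|$.

Some summand of $F_i$ has at least $|\operatorname{supp}F_i|/q$ monomials. By nonnegativity, all of them lie in $\operatorname{supp}F_i$. Induction gives $D_i''\subseteq D_i$ with depth at most $r-1$ and size at least $|\operatorname{supp}F_i|/q$.

Enlarge $D_i''$ inside $D_i$ by $k$ dimensions, or to all of $D_i$ if fewer are available. The resulting code $D_i'$ satisfies
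$$|D_i'|=\min\{q|D_i''|,|D_i|\}\ge|\operatorname{supp}F_i|.$$
Take $D'=\bigoplus_iD_i'$. ∎

**Lemma 4** (Linear schemes). *If $d_k(D)\le r$, there are linear tokens $\mathbb F_2^I\to\mathbb F_2^k$ and a fixed schedule of at most $r$ rounds that are lossless and exact for the law proportional to $z^c$ on every coset of $D$, for every positive $z$.*

*Proof.* For $r=0$ no token is needed. Otherwise take $D=\bigoplus_iD_i$ and subcodes $D_i'$ as in Definition 1. Choose a linear token $\phi_i$, depending only on the support of $D_i$, with $D_i\cap\ker\phi_i=D_i'$.

Both the coset and the weight $z^c$ factor across these supports. The $\phi_i$ are therefore independent and can form the first round. Conditioning on them leaves the law proportional to $z^c$ on a coset of $\bigoplus_iD_i'$. Apply induction to this code. ∎

**Lemma 5** (The Ising code). $d_k(C_G)=\mathrm{td}_k(G)$.

*Proof.* Let $C_U$ consist of the codewords with $\xi$ supported in $U\subseteq V$. If $G[U]$ is a disjoint union of the graphs $G[U_i]$, then $C_U=\bigoplus_iC_{U_i}$ with disjoint supports. Deleting at most $k$ vertices from $U_i$ gives a subcode of codimension at most $k$. Induction gives $d_k(C_U)\le\mathrm{td}_k(G[U])$.

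For a subcode $D\subseteq C_G$, let $V(D)$ be the set of vertices in its support. We claim that if $d_k(D)\le r$, then some $U\subseteq V(D)$ has $|U|\ge\dim D$ and $\mathrm{td}_k(G[U])\le r$. This is clear for $r=0$.

Otherwise take $D_i,D_i'$ as in Definition 1. The sets $V(D_i)$ are disjoint. No edge $uv$ joins $u\in V(D_i)$ to $v\in V(D_j)$ with $i\ne j$. Indeed, some word of $D_i$ has $\xi_u=1$ and $\xi_v=0$, so $uv$ would lie in the support of $D_i$, and by symmetry in that of $D_j$.

Induction gives $U_i'\subseteq V(D_i)$ with $|U_i'|\ge\dim D_i-k$ and $\mathrm{td}_k(G[U_i'])\le r-1$. Add $k$ further vertices of $V(D_i)$, or all that remain. Since $|V(D_i)|\ge\dim D_i$, the resulting set $U_i$ has size at least $\dim D_i$. Their union proves the claim. For $D=C_G$ the claim forces $U=V$. ∎

*Proof of Theorem 1.* A universal $r$-round scheme has $Z_\emptyset=\sum_{c\in C}z^c\in\mathcal P_r$ by Lemma 2. Lemma 3 gives a subcode of $C$ with depth at most $r$ and size at least $|C|$. Thus $d_k(C)\le r$. Lemma 4 gives the matching scheme. Lemma 5 and Proposition 1 give the statements about ferromagnets. ∎

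### A.3 Mean round count

*Proof of Proposition 2.* For a law $\pi$ on binary vectors, let $D(\pi)$ be spanned by the differences within its support. Put
$$\psi(\pi)=d_1(D(\pi))-\big(\dim D(\pi)-H(\pi)\big).$$
Let $\Psi(\pi)$ be the maximum of $\psi$ over the marginals of $\pi$ on coordinate subsets. We track $\Psi$ of the posterior of $c$. It starts at or above $\mathrm{td}(G)-n+H(\mu_\theta)$ and ends at $0$.

The term in parentheses is nonnegative and additive over products, so $\psi(\bigotimes_i\pi_i)\le\max_i\psi(\pi_i)$. At each history, $\Psi$ is therefore attained on a subset of a single part $I_i$ from Lemma 1, possibly $I_0$.

The next posterior on that subset depends on at most one token, so its expected entropy falls by at most $k$. Its difference code passes from $D$ to a subcode $D'$. Since $d_1(D)\le d_1(D')+\dim D-\dim D'$, the quantity $d_1-\dim$ does not fall. Thus $\Psi$ falls by at most $k$ per round in conditional expectation. Summing over the boundedly many rounds proves the claim. ∎

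## B PROOF OF THE TARGET–ROUND TRADEOFF

### B.1 The shared encoder

Theorem 1 gives $R\le d$. For the other upper bound, let $w:C\to[0,1]$ have support $A$. Consider the vectors $t\in[0,1]^A$ satisfying
$$\sum_{c\in A}t(c)=\frac{|A|}2,\qquad \sum_{c\in A}t(c)w(c)\mu_{\theta_j}(c)=\frac12\sum_{c\in A}w(c)\mu_{\theta_j}(c)\quad(1\le j\le m).$$
This polytope contains $t\equiv1/2$. Choose a vertex $t$, which has at most $m+1$ fractional coordinates. At most $|A|/2$ coordinates equal $1$, and at most $|A|/2$ equal $0$. So each of $tw$ and $(1-t)w$ has support of size at most $|A|/2+m+1$.

Start from $w\equiv1$ and split recursively $n$ times. This gives weights $w_s$, indexed by $s\in\{0,1\}^n$, with $\sum_sw_s\equiv1$. The excess of the support size over $2m+2$ starts below $2^n$ and is at least halved at each split. Each $w_s$ therefore has support of size at most $2m+2$.

Given $c$, the encoder draws $s$ with probability $w_s(c)$. It outputs the $n$ bits of $s$ as tokens, followed by the index of $c$ in the support of $w_s$. The index takes $\lceil\log_q(2m+2)\rceil$ tokens, and the encoder is lossless.

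Under each target, $s$ is uniform, so its bits form one exact round. Revealing the index one token at a time completes an exact scheme.

### B.2 The lower bound

A *family with $p$ parameters* is a polynomial in $z$ whose coefficients are polynomials in $u\in\mathbb R^p$.

**Lemma 6** (Parameter count). *The members of $\mathcal P_r\cup\{0\}$ with at most $2^n$ monomials are covered by countably many families, each with at most $nq^r$ parameters.*

*Proof.* We show by induction that countably many families suffice to represent each $P\in\mathcal P_r$, up to a scalar, with at most $(q^r-1)\log_2|\operatorname{supp}P|$ parameters. A monomial needs none.

Write $P=\prod_iF_i$ and $s_i=\log_2|\operatorname{supp}F_i|$. A factor that is not a monomial has $s_i\ge1$. It is specified, up to a scalar, by at most $q$ summands up to scalars and at most $q-1$ relative weights. This takes at most
$$q(q^{r-1}-1)s_i+q-1\le(q^r-1)s_i$$
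parameters. There are countably many discrete choices, and $\sum_is_i=\log_2|\operatorname{supp}P|$. This completes the induction.

Restoring the scalar, which may be zero, gives at most $(q^r-1)n+1\le nq^r$ parameters. ∎

**Lemma 7** (Generic test points; cf. Sontag, 2002). *Let $f$ be real analytic on $\mathbb R^p\times L$, where $\ell=\dim L\ge1$, and let $m>p$. For almost every $(\theta_1,\dots,\theta_m)\in L^m$, each $u$ satisfying $f(u,\theta_j)=0$ for all $j$ has $f(u,\cdot)\equiv0$.*

*Proof.* Suppose $f(u,\cdot)$ is nonzero and vanishes at every $\theta_j$. It vanishes there to finite order. So for each $j$ there is a multi-index $\alpha_j$ with
$$\partial_\theta^{\alpha_j}f(u,\theta_j)=0,\qquad\nabla_\theta\partial_\theta^{\alpha_j}f(u,\theta_j)\ne0.$$
For fixed multi-indices, the implicit function theorem shows that the solutions $(u,\theta_1,\dots,\theta_m)$ form a manifold of dimension $p+m(\ell-1)<m\ell$. Its projection to $L^m$ is null. There are countably many choices of multi-indices. ∎

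*Proof of the lower bound in Theorem 2.* Fix $r\ge1$ with $m>4nq^{r-1}$. Consider all expressions (2) formed from four members of $\mathcal P_{r-1}\cup\{0\}$, each with at most $2^n$ monomials. By Lemma 6 they lie in countably many families with fewer than $m$ parameters.

Substitute $z=z(\theta)$, apply Lemma 7 to each family, and discard the resulting null sets for all such $r$. The discarded set does not depend on any scheme. For every remaining tuple, an expression of this kind that vanishes at all $m$ points vanishes on $L$. By admissibility it is the zero polynomial.

Take a scheme with at most $r$ rounds that is exact for a remaining tuple. We show that its minors are zero polynomials, by upward induction over the visited histories. Suppose this holds strictly below a nonterminal history $\eta$. By Lemma 2, every $P_y$ at $\eta$ lies in $\mathcal P_{r-1}\cup\{0\}$, and it has at most $|C|\le2^n$ monomials. The minors at $\eta$ vanish at all $m$ points by exactness, so they are zero polynomials.

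The scheme is thus universal, and Theorem 1 gives $r\ge d$. Since $|C|\ge2$, we have $R\ge1$. Hence $R<d$ forces $m\le4nq^{R-1}$, which is the stated bound. ∎

## C PROOF OF THE ZERO-FIELD CHARACTERIZATION

Graphs in this appendix may have loops and parallel edges, which do not affect tree depth. A connected graph is *biconnected* if any two distinct edges lie on a common cycle. Set $b(G)=1$ if $G$ has no non-loop edge. Both $\mathrm{td}$ and $b$ are minor-monotone, and $\mathrm{Cut}(G)$ is the direct sum of the cut spaces of the biconnected components.

### C.1 Chains

A *chain* is a union of loopless biconnected graphs $B_1,\dots,B_s$, called *beads*, with distinct vertices $u_0,\dots,u_s$ such that $u_{j-1},u_j\in B_j$. The beads $B_j$ and $B_{j+1}$ share only $u_j$, and all other pairs are disjoint. The *interior* is obtained by deleting $u_0$ and $u_s$. The *weight* of the chain is
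$$\Phi=\sum_j2^{t_j},\qquad t_j=\mathrm{td}(B_j-\{u_{j-1},u_j\}).$$

**Lemma 8** (Kraft-type inequality). *If the interior has tree depth $\tau$, then $\Phi\le2^{\tau+1}$ and $\tau\le\lceil\log_2\Phi\rceil+1$.*

*Proof.* For the first inequality, induct on $s$. If $s=1$, then $\Phi=2^\tau$. Otherwise the interior is connected, so deleting some vertex $u$ lowers its tree depth to $\tau-1$.

If $u=u_j$, it splits the chain into two chains, each of weight at most $2^\tau$. Otherwise $u$ lies in a single bead $B_j$, and $B_j-u$ is connected. Contract $B_j-u$ to a vertex, or drop $B_j$ if it is an end bead. The other beads then form a chain whose interior has tree depth at most $\tau-1$. Hence $\Phi\le2^\tau+2^{t_j}\le2^{\tau+1}$.

For the second inequality we use the alphabetic code of Gilbert & Moore (1959). Give the beads consecutive intervals of lengths $2^{t_j}$ in $[0,\Phi)$, and halve $[0,\Phi)$ recursively. When a halving first separates the midpoints of beads $j$ and $j+1$, eliminate $u_j$. Each halving adds at most one level.

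The midpoint of bead $j$ is more than $2^{t_j-1}$ from every other midpoint. It is therefore alone after $\lceil\log_2\Phi\rceil-t_j+1$ halvings. Another $t_j$ levels eliminate the rest of that bead. ∎

### C.2 Edge colorings that lose few dimensions

Partition $E$ into color classes $E_i$. Let $G_i$ be obtained by contracting all edges outside $E_i$, so that $\mathrm{Cut}(G_i)$ consists of the cuts of $G$ contained in $E_i$. Put
$$\lambda=\dim\mathrm{Cut}(G)-\sum_i\dim\mathrm{Cut}(G_i)\ge0.$$

**Lemma 9** (Cost of a coloring). $b(G)\le18\lambda+\max_ib(G_i)$.

*Proof.* The quantity $\lambda$ is additive over biconnected components, and the contractions of a component are minors of the corresponding $G_i$. We may thus assume that $G$ is biconnected and loopless.

Split each color according to the biconnected components of $G_i$. This leaves $\lambda$ unchanged, and the new contractions are those components. It now suffices to prove $\mathrm{td}(G)\le18\lambda+t$, where $t=\max_i\mathrm{td}(G_i)$.

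**Step 1: meeting all multicolored cycles.** Identify edge sets with vectors in $\mathbb F_2^E$. Let $\partial$ send an edge set to its odd-degree vertices, so that $\mathcal Z=\ker\partial=\mathrm{Cut}(G)^\perp$ is the cycle space. The span of the sets $\gamma\cap E_i$, for $\gamma\in\mathcal Z$, contains $\mathcal Z$ and has orthogonal complement $\bigoplus_i\mathrm{Cut}(G_i)$. Hence
$$W=\operatorname{span}\{\partial(\gamma\cap E_i):\gamma\in\mathcal Z,\ i\text{ a color}\}$$
has dimension $\lambda$. Choose $S\subseteq V$ of size $\lambda$ such that restriction to $S$ is injective on $W$.

A nonempty proper subset of a cycle has nonzero boundary. This has two consequences:

- Every cycle avoiding $S$ is monochromatic.
- A cycle with $p$ colors gives $p-1$ independent vectors of $W$, so $p\le\lambda+1$.

If $\lambda=0$, biconnectivity leaves only one color and we are done. Assume $\lambda\ge1$.

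**Step 2: a tree of pieces.** Fix a component $\Gamma$ of $G-S$. Form $\Gamma^+$ by adding every edge from $\Gamma$ to $S$, replacing its end in $S$ by a private leaf called a *port*. There is at least one port.

A *piece* is a connected component of the subgraph formed by the edges of one color in $\Gamma^+$. A *joint* is a vertex in two or more pieces. A piece is *anchored* if it contains a port.

The incidence graph $\mathcal T$ of pieces and joints is connected. Suppose it has a cycle, and connect successive joints of that cycle by paths inside its pieces. Their union is a nonempty edge set in $\Gamma$ with all degrees even, so it contains a cycle. By Step 1 this cycle lies in one piece, although each piece contributes only a path. So $\mathcal T$ is a tree.

An unanchored piece has at least two joints, since otherwise at most one vertex would separate part of it from $S$. Root $\mathcal T$ at an anchored piece $\rho$, and let $A$ be the set of joints with an anchored child.

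**Step 3: $|A|\le4\lambda-2$.** For $a\in A$, follow $\mathcal T$ from $\rho$ to an anchored child of $a$. Concatenating paths inside these pieces gives a path $p_a$ between two ports. As an edge set of $G$, it satisfies $\partial p_a\subseteq S$.

Select each color independently with probability $1/2$. Let $E'$ be the union of the selected classes, and define the linear map
$$\varphi(y)=\partial(y\cap E')\cap V(\Gamma).$$
The vector $\varphi(p_a)$ is supported on $a$ and the joints above it. It contains $a$ with probability $1/2$, because the two pieces of $p_a$ at $a$ have different colors. Fix a selection for which this happens for at least half of $A$. The corresponding vectors are triangular in the ancestor order, hence independent.

Boundaries have even size, so $\mathcal Z$ has codimension at most $\lambda-1$ in $\{y:\partial y\subseteq S\}$. Also $\dim\varphi(\mathcal Z)\le\dim W=\lambda$. Therefore $|A|/2\le2\lambda-1$.

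**Step 4: removing the branching.** Form a tree on $\rho$ and the joints, in which the parent of a joint is the nearest joint above it in $\mathcal T$, or $\rho$ if there is none. A joint with no children in this tree has a child piece with only one joint, so it lies in $A$.

Call a joint *special* if it lies in $A$ or has at least two children in this tree. There are at most $2|A|$ special joints. Let $M$ contain the special joints and every joint whose parent is special or is $\rho$. Joints of the second kind inject into the special joints, by descending to the first special joint at or below them. Hence
$$|M|\le4|A|\le16\lambda-8.$$

Call a piece a *link* if it is unanchored and has exactly two joints. A non-special joint has exactly one child piece, which is a link. Every joint outside $M$ therefore lies in exactly two pieces, both links. So each component of $\mathcal T-M$ is a single piece or a path of at least two links. Each component of $\Gamma-M$ lies within the pieces of one such component.

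**Step 5: the remaining components.** In the case of a single piece, of color $i$, the remaining vertices meet only edges of that color. They induce a subgraph of $G_i$, whose tree depth is at most $t$.

Now take a path of links $Q_1,\dots,Q_\ell$. Its two outer joints lie in $M$, and only they meet the rest of $G$. For any vertex $u$ of a link $Q$, every component of $Q-u$ contains a joint of $Q$, since otherwise $u$ would separate it from $S$. Thus each link is a chain between its two joints. The union of the links is also a chain, and the remaining component is its interior.

A cycle through an edge of $Q_1$ and an edge of $Q_\ell$ enters and leaves each link it meets through different joints. It therefore traverses every link. By Step 1, the chain has at most $\lambda+1$ colors.

Fix one such color $i$. Each run of other links between consecutive links of color $i$ is an entire component of $(V,E\setminus E_i)$, so it becomes its own vertex of $G_i$. The beads of color $i$ thus form a chain whose interior is a subgraph of $G_i$. By Lemma 8 their total weight is at most $2^{t+1}$.

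The whole chain has $\Phi\le(\lambda+1)2^{t+1}$. By Lemma 8 again, its interior has tree depth at most
$$t+2+\lceil\log_2(\lambda+1)\rceil\le t+2+\lambda.$$

Eliminate $S$, then the set $M$ within each $\Gamma$, and then the remaining components. This gives
$$\mathrm{td}(G)\le\lambda+(16\lambda-8)+(t+2+\lambda)\le18\lambda+t.\qquad∎$$

### C.3 Completion of the proof

*Proof of Theorem 3.* For the upper bound, treat each biconnected component $B$ separately. Choose $v$ with $\mathrm{td}(B-v)=\mathrm{td}(B)-1$. Every cut of $B$ is the edge boundary of a subset of $V(B)\setminus\{v\}$. The recursion in the first paragraph of the proof of Lemma 5, using only edge coordinates, gives $d_1(\mathrm{Cut}(B))\le\mathrm{td}(B-v)$.

For the lower bound we prove the following claim for all graphs, by induction on $r$: if $D\subseteq\mathrm{Cut}(G)$ has codimension $s$ and $d_1(D)\le r$, then
$$b(G)\le1+18(r+s).$$
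If $D=\{0\}$, every biconnected component has at most $s+1$ vertices, so the claim holds. This covers $r=0$.

Otherwise take $D=\bigoplus_iD_i$ and subcodes $D_i'$ as in Definition 1, omitting zero summands. Extend the supports of the $D_i$ to a partition $(E_i)$ of $E$. Then $D_i\subseteq\mathrm{Cut}(G_i)$. If its codimension there is $s_i$, we have $s=\lambda+\sum_is_i$.

The code $D_i'$ has depth at most $r-1$ and codimension at most $s_i+1$ in $\mathrm{Cut}(G_i)$. Induction gives $b(G_i)\le1+18(r+s_i)$. By Lemma 9,
$$b(G)\le18\lambda+1+18\big(r+\max_is_i\big)\le1+18(r+s).$$
Taking $D=\mathrm{Cut}(G)$ proves the theorem. ∎
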